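\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\ES}{$m$-\textsc{Exact-Sparse}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{Frank-Wolfe Algorithm with Lattice Steps\\ for the \ES{} Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Frank-Wolfe algorithm, run on an $l_1$ ball that is too large, can get rid of the wrong atoms it selects. We prove that it does when its step sizes keep the iterates on a lattice. With the classical step $1/(k+1)$ and a large enough ball, all iterates have $O(m)$ nonzero entries and converge to the $m$-sparse solution, provided that a restricted eigenvalue of order $O(m)$ exceeds $1/2$ by a fixed margin. The constant $1/2$ is sharp. We also prove that a rounded step size gives exponential convergence from the first iteration, and stability to noise. Thus Frank-Wolfe recovers every $m$-sparse vector from $O(m\log(en/m))$ Gaussian measurements, without thresholding, away steps, or knowledge of the sparsity.
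\end{abstract}

\section{Introduction}

A signal $y\in\mathbb R^d$ is $m$-sparse in a dictionary $\Phi$ if $y=\Phi x^*$ for a vector $x^*$ with at most $m$ nonzero entries. The \ES{} problem asks for $x^*$, given $y$ and $\Phi$. When the dictionary is redundant, $y$ has infinitely many representations, so an algorithm can drive its residual to zero and still miss $x^*$.

Cherfaoui, Emiya, Ralaivola and Anthoine \cite{CERA18,CERA19} applied the Frank-Wolfe algorithm \cite{FW56} to this problem, with line search, on an $l_1$ ball of radius $\beta>\nm{x^*}_1$. Following the analyses of greedy pursuits in \cite{T04,GV06}, they showed that no wrong atom is ever selected if the coherence $\mu$ satisfies $m<\frac12(\mu^{-1}+1)$, and they deduced exponential convergence. For a dictionary of at least $2d$ atoms, this condition forces $m=O(\sqrt d)$. Orthogonal Matching Pursuit goes beyond that limit under the restricted isometry property \cite{Z11}, by solving a least-squares problem at every iteration. For plain Matching Pursuit, Luo, Spindler and Kueck \cite{LSK} obtained a polynomial rate under sparse eigenvalue conditions, for a number of iterations limited by the order of these conditions.

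The general theory of Frank-Wolfe does not single out $x^*$ in an oversized ball. With the step $1/(k+1)$, the algorithm is Welling's herding \cite{W09,BLO12}, and its \emph{residual} is known to be $O(1/k)$ \cite{CWS10,GCWM10}. Harks \cite{H26} recently proved this rate for the iterates, under a coercivity condition that here would require $\Phi$ to be injective. The sparsity-dependent linear rates of Garber \cite{G20} use away steps and the dimension of the optimal face, which here is the whole ball.

In this paper, we let the algorithm select wrong atoms and ask whether it removes them afterwards. It has no step designed for this. However, the $l_1$ ball is symmetric, so a later step towards the opposite vertex can cancel a mistake, and the cancellation is exact if the weights match. We prove that integer weights keep the number of wrong atoms $O(m)$ forever. The rescaled error and the quadratic potential that we use come from the herding literature, and refining a grid when no large move remains is the scaling idea of \cite{EK72}. The new point is that integrality turns a bound on the potential into a bound on the support, which in turn controls the potential. To our knowledge, these are the first exact recovery guarantees for plain Frank-Wolfe iterations on an oversized ball that hold for all $m$-sparse vectors with $m\gg\sqrt d$.

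\section{The problem and the algorithm}

\subsection{The \ES{} problem in an oversized ball}

The dictionary $\Phi=[\varphi_1,\dots,\varphi_n]\in\mathbb R^{d\times n}$ has unit-norm columns and Gram matrix $G=\Phi^\top\Phi$. The vector $x^*$ has support $\Lambda$, with $|\Lambda|\le m$, and $y=\Phi x^*$ except in Theorem~\ref{th:noise}. The \emph{wrong atoms} of a vector $x$ are the indices $i\notin\Lambda$ such that $x(i)\ne0$. We consider the relaxation
\begin{equation}\label{eq:pb}
\min_{x\in\mathbb R^n}\ \tfrac12\nm{y-\Phi x}_2^2\quad\text{s.t. }\nm{x}_1\le\beta,
\end{equation}
and we write $\rho=\nm{x^*}_1/\beta$. If $\rho<1$ and $n>d$, then $x^*$ is only one of infinitely many solutions of \eqref{eq:pb}. Any preference for it must come from the algorithm.

\subsection{The Frank-Wolfe algorithm with lattice steps}

Algorithm~\ref{alg} has the usual Frank-Wolfe selection and update. Its step size is $\gamma_k=1/N_{k+1}$, where $N_{k+1}=a_kN_k+1$ for a positive integer $a_k$. We study two rules:
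\begin{itemize}
\item the \emph{harmonic rule}: $N_0=0$ and $a_k=1$, that is, $\gamma_k=1/(k+1)$;
\item the \emph{rounded rule} with parameter $\theta>0$: $N_0=1$ and $\displaystyle a_k=\Big\lceil\frac{\theta\beta}{N_k\nm{\Phi^\top r_k}_\infty}\Big\rceil$. This rule stops if $r_k=0$.
\end{itemize}
All our results hold for every way of breaking ties.

\begin{algorithm}[ht]
\KwData{signal $y$, dictionary $\Phi$, radius $\beta$, a rule giving $N_0$ and $a_k$.}
$x_0=0$\\
\For{$k=0,1,2,\dots$}{
$r_k=y-\Phi x_k$\\
choose $v_k\in\{\pm e_1,\dots,\pm e_n\}$ maximizing $\ps{\Phi^\top r_k,v_k}$\\
$N_{k+1}=a_kN_k+1$ and $\gamma_k=1/N_{k+1}$\\
$x_{k+1}=x_k+\gamma_k(\beta v_k-x_k)$
}
\caption{Frank-Wolfe algorithm with lattice steps}\label{alg}
\end{algorithm}

The analysis uses the rescaled quantities
\[
u=\frac{x^*}{\beta},\qquad w_k=\frac{N_k}{\beta}(x^*-x_k),\qquad M_k=\frac{N_k}{\beta}\nm{\Phi^\top r_k}_\infty,\qquad V_k=\nm{\Phi w_k}_2^2,\qquad U_k=\nm{\Phi(w_k-u)}_2^2.
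\]
Since $N_{k+1}x_{k+1}=a_kN_kx_k+\beta v_k$, we have
\begin{equation}\label{eq:w}
w_{k+1}=a_kw_k+u-v_k,\qquad \ps{Gw_k,v_k}=\nm{Gw_k}_\infty=M_k.
\end{equation}
In particular, \emph{the entries of $w_k$ outside $\Lambda$ are integers}. Expanding a square gives
\begin{equation}\label{eq:U}
U_{k+1}=a_k^2V_k-2a_kM_k+1.
\end{equation}
Moreover, $U_k\ge V_k-2\ps{Gw_k,u}\ge V_k-2\rho M_k$, so
\begin{equation}\label{eq:drift}
U_{k+1}\le U_k+1-2(1-\rho)M_k\qquad\text{when }a_k=1.
\end{equation}

\section{Recovery property, convergence rate and sharpness}

For an integer $p\ge1$, the restricted eigenvalue of order $p$ is
\[
\lambda_p=\min\{\nm{\Phi z}_2^2:\ \nm{z}_2=1,\ \nm{z}_0\le p\}.
\]
It satisfies $1-\delta_p\le\lambda_p\le1$, where $\delta_p$ is the restricted isometry constant. We never need an upper restricted isometry bound.

Theorem~\ref{th:harm} gives the recovery property of the harmonic rule, and Theorem~\ref{th:exp} gives the exponential rate of the rounded rule. Theorem~\ref{th:sharp} shows that the threshold $1/2$ of Theorem~\ref{th:harm} is sharp, and Theorem~\ref{th:noise} treats noisy signals. Integrality enters through the following lemma.

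\begin{Lemma}\label{lem}
Let $q\ge1$ be an integer and suppose that $\lambda=\lambda_{m+q}>0$. Suppose that $x_k$ has fewer than $q$ wrong atoms.
\begin{enumerate}
\item[(a)] If $\nm{Gw_k}_\infty\le M<\lambda$, then $\displaystyle V_k\le B(M):=\frac{m\lambda M}{4(\lambda-M)}$. If moreover $M\le\lambda/2$, then $V_k\le mM^2/\lambda$.
\item[(b)] If $U_{k+1}<\lambda q$, then $\nm{w_{k+1}-u}_2<\sqrt q$ and $x_{k+1}$ has fewer than $q$ wrong atoms.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The case $M=0$ is trivial. Let $\nu\ge1$. Every real $t$ satisfies $|t|\le\nu t^2+1/(4\nu)$, and every integer $t$ satisfies $|t|\le\nu t^2$. Hence $\nm{w_k}_1\le\nu\nm{w_k}_2^2+m/(4\nu)$. As $\nm{w_k}_0\le m+q$,
\[
V_k=\ps{Gw_k,w_k}\le M\nm{w_k}_1\le M\Big(\frac{\nu V_k}{\lambda}+\frac{m}{4\nu}\Big).
\]
The two bounds follow by taking $\nu=1$ and $\nu=\lambda/(2M)$.

(b) An iteration adds at most one atom, so $\nm{w_{k+1}-u}_0\le m+q$. Therefore $\nm{w_{k+1}-u}_2^2\le U_{k+1}/\lambda<q$. Each wrong atom contributes at least $1$ to this squared norm.
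\end{proof}

\begin{Theorem}\label{th:harm}
Let $q\ge2$ be an integer such that
\begin{equation}\label{eq:cond1}
(1-\rho)\,\lambda_{m+q}>\frac12\Big(1+\frac{m}{4q}\Big).
\end{equation}
Then, with the step $\gamma_k=1/(k+1)$, every iterate has fewer than $q$ wrong atoms, and
\[
\nm{x_k-x^*}_2\le\frac{\beta\sqrt q+\nm{x^*}_2}{k}\qquad\text{for all }k\ge1.
\]
\end{Theorem}

\begin{proof}
Put $\lambda=\lambda_{m+q}$ and $\theta_0=1/(2(1-\rho))$. Condition \eqref{eq:cond1} gives $\rho<1/2$, $\ 1/2\le\theta_0<\lambda$ and $B(\theta_0)<\lambda q$. Also $\lambda q>1$, because $q\ge2$.

We prove by induction that $U_k<\lambda q$ and that $x_k$ has fewer than $q$ wrong atoms. For $k=0$, we have $x_0=0$ and $U_0\le\rho^2<1$. Assume the claim at iteration $k$. If $M_k\ge\theta_0$, then $U_{k+1}\le U_k<\lambda q$ by \eqref{eq:drift}. If $M_k<\theta_0$, then \eqref{eq:U} and Lemma~\ref{lem}(a) give $U_{k+1}\le B(M_k)+1-2M_k$. The right-hand side is a convex function of $M_k\in[0,\theta_0]$, so
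\[
U_{k+1}\le\max\{1,\ B(\theta_0)+1-2\theta_0\}<\lambda q.
\]
In both cases, Lemma~\ref{lem}(b) completes the induction. It also gives $\nm{w_k}_2\le\sqrt q+\nm{u}_2$ for $k\ge1$, which is the stated bound.
\end{proof}

For example, if $m\ge2$, then $\delta_{2m}<3/8$ ensures recovery for all large enough $\beta$, with fewer than $2m$ atoms in every iterate. More generally, for each $\lambda>1/2$ there is an integer $C$ such that $\lambda_{Cm}\ge\lambda$ and $\beta\ge C\nm{x^*}_1$ suffice. When $m$ is large, $\lambda_{m+q}$ is close to $1$ and $\rho$ is small, one can take $q$ close to $m/4$. The error bound is then close to $\beta\sqrt m/(2k)$, the covering radius of the grid $(\beta/k)\mathbb Z^m$. To converge faster, the grid must be refined faster, which is what the rounded rule does.

\begin{Theorem}\label{th:exp}
Let $q\ge1$ be an integer, and suppose that
\begin{equation}\label{eq:cond2}
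\theta\le\frac{q}{m+q}\,\lambda_{m+q}\qquad\text{and}\qquad\alpha:=2\theta(1-\rho)-1>0.
\end{equation}
Then, with the rounded rule, every iterate has fewer than $q$ wrong atoms, the algorithm can only stop at $x^*$, and
\[
\nm{x_k-x^*}_2\le6\sqrt q\,\nm{\Phi^\top y}_\infty\,2^{-\alpha k/q}\qquad\text{for all }k\ge1.
\]
If moreover $\rho\le\alpha/5$, then for all $k\ge0$,
\[
\nm{r_{k+1}}_2^2\le\Big(1-\frac{\alpha}{2q}\Big)\nm{r_k}_2^2.
\]
\end{Theorem}

\begin{proof}
Put $\lambda=\lambda_{m+q}$. Condition \eqref{eq:cond2} gives $1/2<\theta<\lambda$, $\ \rho<1/2$ and $4B(\theta)\le\lambda q$. The rule reads $a_k=\lceil\theta/M_k\rceil$, that is,
\[
(a_k-1)M_k<\theta\le a_kM_k.
\]
We call iteration $k$ a \emph{refinement} if $a_k\ge2$.

The first step is to show that, if $x_k$ has fewer than $q$ wrong atoms and $k$ is a refinement, then
\begin{equation}\label{eq:ref}
a_k^2V_k\le\lambda q.
\end{equation}
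If $a_k=2$, then $M_k<\theta$, and Lemma~\ref{lem}(a) gives $4V_k\le4B(\theta)$. If $a_k\ge3$, then $M_k<\theta/2<\lambda/2$ and $a_kM_k<2\theta$. The second bound of Lemma~\ref{lem}(a) then gives $a_k^2V_k\le4m\theta^2/\lambda\le4B(\theta)$, because $4\theta(\lambda-\theta)\le\lambda^2$. This proves \eqref{eq:ref}.

By \eqref{eq:U}, \eqref{eq:drift} and \eqref{eq:ref}, as long as $x_k$ has fewer than $q$ wrong atoms,
\begin{equation}\label{eq:two}
U_{k+1}\le\begin{cases}\lambda q-\alpha&\text{if $k$ is a refinement,}\\ U_k-\alpha&\text{otherwise.}\end{cases}
\end{equation}
Now $x_0=0$ and $w_0=u$, so $U_0=0$. By induction and Lemma~\ref{lem}(b), every iterate has fewer than $q$ wrong atoms and satisfies $U_k<\lambda q$ and $\nm{w_k}_2\le\sqrt q+\rho\le\frac32\sqrt q$. In particular, $r_k=0$ implies $x_k=x^*$.

The second step is to count the refinements. Since $U_k\ge0$, \eqref{eq:two} shows that iteration $0$ is a refinement. It also shows that a block made of one refinement and the non-refinements that follow it has at most $\lambda q/\alpha\le q/\alpha$ iterations. So the first $k$ iterations contain at least $\alpha k/q$ refinements. The first one gives $N_1>\theta\beta/\nm{\Phi^\top y}_\infty$, and each later one at least doubles $N_k$. Hence
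\[
\beta/N_k\le4\nm{\Phi^\top y}_\infty2^{-\alpha k/q},
\]
and the error bound follows from $x^*-x_k=\beta w_k/N_k$.

Finally, suppose that $\rho\le\alpha/5$. By \eqref{eq:w} and $\nm{\Phi(u-v_k)}_2\le1+\rho$,
\[
V_{k+1}\le a_k^2V_k-2\theta(1-\rho)+(1+\rho)^2=a_k^2V_k-\alpha+2\rho+\rho^2\le a_k^2V_k-\alpha/2.
\]
By induction, \eqref{eq:ref} then holds at non-refinements too. As $N_{k+1}\ge a_kN_k$, we conclude that
\[
\frac{\nm{r_{k+1}}_2^2}{\nm{r_k}_2^2}=\frac{N_k^2V_{k+1}}{N_{k+1}^2V_k}\le\frac{V_{k+1}}{a_k^2V_k}\le1-\frac{\alpha}{2q}.\qedhere
\]
\end{proof}

The rate does not deteriorate when $\beta$ grows, so the parameters can be chosen from the data alone. Take $\theta=3/5$ and $\beta=60\sqrt d\,\nm{y}_2$, and suppose that $\lambda_{4m}\ge4/5$. Then $\nm{x^*}_1\le\sqrt{2d}\,\nm{y}_2$, so $\rho\le1/40$ and $\alpha\ge0.17$. Theorem~\ref{th:exp} with $q=3m$ shows that, for every nonzero $m$-sparse $x^*$,
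\[
\nm{x_k}_0<4m,\qquad\nm{r_{k+1}}_2^2\le\Big(1-\frac1{36m}\Big)\nm{r_k}_2^2,\qquad\nm{x_k-x^*}_2^2\le\tfrac54\nm{r_k}_2^2\qquad(k\ge0).
\]
There are absolute constants $c,C>0$ such that, for $d\ge Cm\log(en/m)$, a matrix with independent $\mathcal N(0,1/d)$ entries has $\delta_{4m}\le1/9$ with probability at least $1-2e^{-cd}$ \cite{BDDW08}. After normalizing its columns, it has $\lambda_{4m}\ge4/5$.

We now show that the constant $1/2$ in Theorem~\ref{th:harm} cannot be lowered, however large the order of the restricted eigenvalue and the radius are.

\begin{Theorem}\label{th:sharp}
For every $\lambda\in(0,1/2)$, there exist $m$ and $\rho_0>0$ with the following property. For every $p$, there are a dictionary with $\lambda_p\ge\lambda$ and an $m$-sparse $x^*$ such that, for all $\beta\ge\nm{x^*}_1/\rho_0$, the iterates of the harmonic rule converge to a vector $\hat x$ with no zero entry and with $\nm{\hat x-x^*}_1=\nm{x^*}_1$.
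\end{Theorem}

\begin{proof}
\emph{The dictionary.} Choose $\kappa\in(\lambda,1/2)$, then $m\ge2$ and $\rho_0\in(0,1/4]$ such that
\begin{equation}\label{eq:par}
2\kappa(1+3\rho_0)+\frac1{m-1}<1.
\end{equation}
Given $p$, choose $T>p$ with $\kappa(T-p)/(T-1)\ge\lambda$. A regular simplex of size $L$ is a family of $L$ unit vectors with pairwise inner products $-1/(L-1)$; its sum is zero. In mutually orthogonal subspaces, take a regular simplex $\psi_1,\dots,\psi_m$, an orthonormal family $\chi_{1,0},\dots,\chi_{m,0}$, and, for each $l\le m$, a regular simplex $\chi_{l,1},\dots,\chi_{l,T}$. Set
\[
\varphi_{l,t}=\sqrt\kappa\,\chi_{l,t}+\sqrt{1-\kappa}\,\psi_l\quad(1\le l\le m,\ 0\le t\le T),\qquad x^*=\sum_{l=1}^me_{l,0}.
\]
\emph{Class} $l$ consists of the \emph{true atom} $(l,0)$ and its \emph{copies} $(l,t)$, $t\ge1$. Keeping only the $\chi$ components shows that $\lambda_p\ge\kappa(1-\frac{p-1}{T-1})\ge\lambda$. Within a class, the entries of $G$ are positive, and they equal $1-\kappa$ between the true atom and a copy. Between classes, they are at most $1/(m-1)$ in absolute value. With $\epsilon=1/\beta=\rho/m$, we have $u=\epsilon x^*$ and $Gu=\kappa u$.

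\emph{Heights.} Write $c_k=Gw_k$ and $\Sigma_k(l)=\sum_{t=0}^Tw_k(l,t)$. Define the \emph{heights}
\[
h_k(l,0)=w_k(l,0),\qquad h_k(l,t)=\frac1{T-1}\sum_{t'=1}^T\big(w_k(l,t)-w_k(l,t')\big)\quad(t\ge1).
\]
Then
\begin{equation}\label{eq:c}
c_k(l,t)=\kappa h_k(l,t)+(1-\kappa)\Big\langle\psi_l,\sum_{l'}\Sigma_k(l')\psi_{l'}\Big\rangle.
\end{equation}
In view of \eqref{eq:w}, we say that $v_k=e_j$ \emph{lowers} atom $j$ and that $v_k=-e_j$ \emph{raises} it. By \eqref{eq:c}, a copy can be lowered only if it is a highest copy of its class, and raised only if it is a lowest one. So the integers $w_k(l,1),\dots,w_k(l,T)$ always differ by at most $1$. The heights of the copies therefore lie in $[-1,1]$. They also sum to zero in each class.

\emph{The invariant.} We claim that, for all even $k$ and all $l$,
\begin{equation}\label{eq:inv}
\Sigma_k(l)=k\epsilon,\qquad-1\le w_k(l,0)\le1+2\rho.
\end{equation}
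This holds for $k=0$. Assume it at all even times up to $k$. Then $c_k=\kappa h_k$ by \eqref{eq:c}, so $M_k\le\kappa(1+2\rho)$. Let $v_k=\sigma e_j$, with $\sigma=\pm1$ and $j$ in class $l$. From $c_{k+1}=c_k+\kappa u-\sigma Ge_j$ we get
\begin{align*}
-\sigma c_{k+1}(j)&\ge1-M_k-\kappa\epsilon,\\
\sigma c_{k+1}(i)&\le M_k+\kappa\epsilon&&\text{for $i$ in class $l$,}\\
|c_{k+1}(i)|&\le M_k+\kappa\epsilon+1/(m-1)&&\text{for $i$ outside class $l$.}
\end{align*}
By \eqref{eq:par}, the first right-hand side exceeds the other two. Hence $v_{k+1}=-\sigma e_{j'}$ for some $j'$ in class $l$, which proves the equality in \eqref{eq:inv} at time $k+2$. If $j'=j$, the two selections cancel. We need two more facts about this pair of iterations.

(A) \emph{If $j'\ne j$, a true atom is lowered only when its current height is nonnegative, and raised only when it is nonpositive.} If $j$ is the true atom, this follows from $\sigma\kappa h_k(j)=M_k\ge0$. If $j'$ is the true atom, then $j$ is a copy, so $M_k\le\kappa$, and the choice of $j'$ gives
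\[
1-\kappa-\sigma\kappa w_{k+1}(j')=-\sigma c_{k+1}(j')\ge-\sigma c_{k+1}(j)=1-M_k\ge1-\kappa.
\]
Thus $-\sigma w_{k+1}(j')\ge0$, as required.

(B) \emph{If some true atom has height greater than $1$ at time $k$, then the pair lowers such an atom and raises a copy.} Indeed, all other heights lie in $[-1,1]$, so $j$ is such an atom and $\sigma=1$. Then $-c_{k+1}(j)=1-\kappa(w_k(j)+\epsilon)<1-\kappa$. A lowest copy $i$ of the same class has $-c_{k+1}(i)=1-\kappa-\kappa h_k(i)\ge1-\kappa$. So $j'\ne j$.

The lower bound in \eqref{eq:inv} at time $k+2$ follows from (A). For the upper bound, suppose that some true atom has height greater than $1$ at time $k+2$. Let $k_0\le k$ be the last even time at which none has, and write $k=k_0+2J$. By (A), all true atoms have height at most $1+2\epsilon$ at time $k_0+2$. By (B), each of the next $J$ pairs lowers a true atom of height greater than $1$ and raises no true atom. Suppose that $J\ge m$. An atom lowered by one of these pairs has height at most $2(m+1)\epsilon\le4\rho\le1$ up to time $k_0+2+2m$. The first $m$ pairs therefore lower $m$ distinct true atoms, and no height exceeds $1$ at time $k_0+2+2m\le k+2$, a contradiction. So $J\le m-1$, and the heights at time $k+2$ are at most $1+2(J+1)\epsilon\le1+2\rho$. This proves \eqref{eq:inv}.

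\emph{The limit.} By \eqref{eq:inv} and the balance between copies, $w_k(l,0)=O(1)$ and $w_k(l,t)=k\epsilon/T+O(1)$ for $t\ge1$. By \eqref{eq:w}, the same holds for odd $k$. Since $x_k=x^*-\beta w_k/k$, the iterates converge to the vector with $\hat x(l,0)=1$ and $\hat x(l,t)=-1/T$ for $t\ge1$. Thus $\nm{\hat x-x^*}_1=m=\nm{x^*}_1$.
\end{proof}

The rounded rule also handles signals that are not exactly sparse, an extension proposed in \cite{CERA19}. It is enough to stop it at the noise level. We write $\log_2^+=\max(0,\log_2)$.

\begin{Theorem}\label{th:noise}
Let $y=\Phi x^*+\xi$, where $\nm{\Phi^\top\xi}_\infty\le\eta\tau$ for some $\eta\in(0,1)$ and $\tau>0$. Let $q\ge1$ be an integer, and suppose that
\[
(1+\eta)\theta\le\frac q{m+q}\,\lambda_{m+q}\qquad\text{and}\qquad\alpha:=2\theta\big(1-\eta-(1+\eta)\rho\big)-1>0.
\]
Stop the rounded rule at the first $K$ such that $\nm{\Phi^\top r_K}_\infty\le\tau$. Then $x_0,\dots,x_K$ have fewer than $q$ wrong atoms, and
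\[
K\le\frac q\alpha\Big(2+\log_2^+\frac{\nm{\Phi^\top y}_\infty}{\tau}\Big),\qquad\nm{x_K-x^*}_2\le2\tau\sqrt{m+q}.
\]
\end{Theorem}

\begin{proof}
Put $\lambda=\lambda_{m+q}$. The recursion for $w_k$ and Lemma~\ref{lem} are unchanged. For $k<K$, each entry of $Gw_k$ differs from that of $N_k\Phi^\top r_k/\beta$ by at most $\eta M_k$. Hence
\[
\nm{Gw_k}_\infty\le(1+\eta)M_k,\qquad\ps{Gw_k,v_k}\ge(1-\eta)M_k.
\]
It follows that $U_{k+1}\le a_k^2V_k-2(1-\eta)a_kM_k+1$ and $V_k\le U_k+2(1+\eta)\rho M_k$. The proof of \eqref{eq:ref} applies with $(1+\eta)M_k$ and $(1+\eta)\theta$ in place of $M_k$ and $\theta$. So \eqref{eq:two} holds for $k<K$ with the new $\alpha$. As before, the iterates have fewer than $q$ wrong atoms, and the iterations split into blocks of length at most $q/\alpha$, each starting with a refinement.

A refinement $k<K$ has $M_k<\theta$, hence $N_k<\theta\beta/\tau$. If it is preceded by $J\ge1$ refinements, then $N_k\ge2^{J-1}\theta\beta/\nm{\Phi^\top y}_\infty$. So there are at most $2+\log_2^+(\nm{\Phi^\top y}_\infty/\tau)$ blocks, which bounds $K$. Finally, $e=x^*-x_K$ satisfies
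\[
\lambda\nm{e}_2^2\le\nm{Ge}_\infty\nm{e}_1\le(1+\eta)\tau\sqrt{m+q}\,\nm{e}_2,
\]
and $(1+\eta)/\lambda\le1/\theta<2$.
\end{proof}

Suppose that $q=O(m)$ and that $\eta$ is fixed. For white Gaussian noise of variance $\sigma^2$, taking $\tau$ of order $\sigma\sqrt{\log n}$ gives, with high probability, the usual Lasso error $O(\sigma\sqrt{m\log n})$.

An arbitrary $\xi$, such as the image of the tail of a compressible vector, is covered as well. Run Matching Pursuit on $\xi$. The squares of its coefficients sum to at most $\nm{\xi}_2^2$, so after fewer than $m$ steps it produces a vector $z$ with
\[
\nm{\Phi^\top(\xi-\Phi z)}_\infty\le\nm{\xi}_2/\sqrt m,\qquad\nm{z}_1\le\sqrt m\,\nm{\xi}_2,\qquad\nm{\Phi z}_2\le2\nm{\xi}_2.
\]
If the hypotheses of Theorem~\ref{th:noise} hold for the $2m$-sparse vector $x^*+z$, then the choice $\tau=\nm{\xi}_2/(\eta\sqrt m)$ gives $\nm{x_K-x^*}_2=O(\nm{\xi}_2)$.

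Our guarantees require $\beta>2\nm{x^*}_1$ and lattice steps. They do not cover smaller radii, line search, or the step $2/(k+2)$. Theorem~\ref{th:sharp} concerns only the harmonic rule, and we do not know whether another step size rule succeeds for restricted eigenvalues below $1/2$.

\end{document}
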